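\documentclass[conference,letterpaper,11pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}

\def\F{\mathbb{F}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\aL{\alpha_{\mathrm{lin}}}
\def\TL{\Theta_{\mathrm{lin}}}
\def\TG{\Theta_{\mathrm{grp}}}
\def\eps{\varepsilon}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Linear Shannon Capacity of Long Odd Cycles and Circular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear Shannon capacity of a graph on a finite field measures how well linear codes perform in zero-error communication. Guruswami and Riazanov showed that it can be far below the Shannon capacity, and asked for better upper bounds on it for cycles $C_p$ of prime length. We show that there is little room for such bounds: for every prime $p>2^{17}$, explicit linear codes achieve $p/2-6\log_2p$, while the Lov\'asz bound is below $p/2$. Earlier linear constructions give $p/2-O(p/\log p)$.

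\smallskip
The codes come from a lattice that is triangular in two opposite orders of the coordinates. The same lattice determines the largest size of a dissociated set in $\Z_N^r$ for almost all $N$ when $r=o(N/\log^2N)$. It also shows that every circular graph with a prime number of vertices and fractional clique cover number $x$ has linear capacity $x-O(\sqrt{x}\log x)$. Finally, we prove that Bohman's limit theorem holds for linear codes on circular graphs when the field size tends to infinity before $x$ does.
\end{abstract}

\section{Introduction}

The $n$-th strong power $G^n$ of a graph $G$ has the words in $V(G)^n$ as its vertices. Two distinct words are joined when their letters are equal or adjacent in every position. The Shannon capacity~\cite{Shannon} of $G$ is
\[ \Theta(G)=\sup_n \alpha(G^n)^{1/n}, \]
where $\alpha$ is the independence number. If the edges of $G$ record which inputs of a channel can be confused, then the independent sets of $G^n$ are exactly the zero-error codes of length~$n$.

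Odd cycles are the standard test case. For odd $p$, the theta function of Lov\'asz~\cite{Lovasz} gives
\[ \frac{p-1}{2}\le\Theta(C_p)\le\vartheta(C_p)=\frac{p\cos(\pi/p)}{1+\cos(\pi/p)}<\frac p2 . \]
Bohman's limit theorem~\cite{Bohman} states that $p/2-\Theta(C_p)\to0$, and the lower bounds for short cycles continue to improve~\cite{PS,Itty,BPZ2}.

This paper concerns codes that are subspaces of $\F_p^n$, for a prime $p$. Restricting to them gives the linear Shannon capacity $\TL(G)$ of Guruswami and Riazanov~\cite{GR}. For a Cayley graph of degree $s$ on $\F_p$ one has $\TL(G)\le p^{1-s/(p-1)}$. This bound is due to Calderbank, Frankl, Graham, Li and Shepp~\cite{Sperner}. It was reproved by the polynomial method in~\cite{GR}, and used there to separate $\TL$ from $\Theta$ quadratically. For $C_p$ with $p>5$ it is weaker than the Lov\'asz bound, and~\cite{GR} asks for better upper bounds on $\TL(C_p)$.

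Our main result (Theorem~\ref{thm:main}) limits what any such bound can achieve. With logarithms to base~$2$, every prime $p>2^{17}$ satisfies
\[ \TL(C_p)\ge \frac p2-6\log p . \]
So linearity can lower the Lov\'asz bound by an additive $O(\log p)$ at most.

The closest earlier work is phrased in terms of dissociated sets, that is, sets with distinct subset sums. These are the sets of columns of parity-check matrices of linear codes for $C_p$. Let $d(N,r)$ be the largest size of a dissociated set in $\Z_N^r$; the number $d(N,r)+1$ is known as the plus-minus weighted Davenport constant. Powers of two and the pigeonhole principle give
\begin{equation}\label{eq:ags}
r\lfloor\log N\rfloor\le d(N,r)\le\lfloor r\log N\rfloor ,
\end{equation}
see Adhikari, Grynkiewicz and Sun~\cite{AGS}. For $p=2^k+1$ the lower bound corresponds to the code of Baumert et al.~\cite{baumert}. Marchan, Ordaz and Schmid~\cite{MOS} raised the problem of where the truth lies in~\eqref{eq:ags}. They added $\lfloor r/2\rfloor$ to the lower bound when $N\ge4$ and the fractional part of $\log N$ is at least $\log(3/2)$. For a typical prime, both constructions lose a constant fraction of a bit per coordinate, and they yield only $\TL(C_p)\ge p/2-O(p/\log p)$. We know of no better earlier bound for general~$p$. We reduce the loss per coordinate to $O(\log^2N/N)$ for large $r$. We also show that the upper bound in~\eqref{eq:ags} is exact for almost all $N$ when $r=o(N/\log^2N)$ (Corollary~\ref{cor:exact}).

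We then turn to the circular graphs, or fraction graphs, $E_{p/a}$. Here two distinct residues modulo $p$ are adjacent when their cyclic distance is less than $a$. The Shannon capacity is at most $x=p/a$. The quadratic separation in~\cite{GR} is for the complement of such a graph. For the graphs themselves we prove that $\TL(E_{p/a})\ge x-O(\sqrt x\log x)$, uniformly in the prime $p$ and in $a$ (Theorem~\ref{thm:circ}).

Buys, Polak and Zuiddam~\cite{BPZ} extended Bohman's theorem to circular graphs. They used finite subgroups of a torus, which are not subject to the barrier of~\cite{Sperner,GR}. We show that, at the price of an arbitrarily small increase in $x\ge 3$, linear codes over large prime fields match all such subgroups (Theorem~\ref{thm:grp}). Hence the limit theorem holds for linear codes if $p$ tends to infinity before $x$ does.

We do not improve any bound on the unrestricted capacity $\Theta(C_p)$, and our results say nothing new about short cycles. It remains open whether $p/2-\TL(C_p)$ tends to zero, or is even bounded.

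\section{Lower bound on the linear Shannon capacity}

Throughout, $p$ is a prime and $a$ is an integer with $2\le a\le p/2$. The graph $E_{p/a}$ is the Cayley graph of $\F_p$ with connection set $\{\pm1,\dots,\pm(a-1)\}$, so $C_p=E_{p/2}$.

\begin{defin}[\cite{Sperner,GR}]
For a graph $G$ on $\F_p$, let $\aL(G^n)$ be the largest size of a subspace of $\F_p^n$ that is independent in $G^n$. Put $\TL(G)=\sup_n\aL(G^n)^{1/n}$.
\end{defin}

Call elements $h_1,\dots,h_n$ of an abelian group \emph{$a$-dissociated} if $\sum_i\eps_ih_i\ne0$ for all integers $\eps_i$, not all zero, with $|\eps_i|<a$. For $a=2$ this is the usual notion of a dissociated set. If the columns of an $r\times n$ matrix over $\F_p$ are $a$-dissociated, then its kernel is independent in $E_{p/a}^n$ and has size at least $p^{n-r}$.

In particular, let $1<Q\le p$, and suppose that $\F_p^r$ has $a$-dissociated families of size at least $r\log_aQ-O(1)$ as $r\to\infty$. Then
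\begin{align}
\TL(E_{p/a})&\ge p^{1-1/\log_aQ}
=\frac pa\exp\left(-\frac{\ln(p/Q)}{\log_aQ}\right)\nonumber\\
&\ge\frac pa\left(1-\frac{\ln(p/Q)}{\log_aQ}\right).\label{eq:rate}
\end{align}
We therefore want $Q$ to be close to $p$. The construction does not need the modulus to be prime.

\begin{thm}[Main]\label{thm:main}
Let $N\ge2^{17}$ and $r\ge1$ be integers, and put $\sigma=(\log N)/\sqrt N$. Then $\Z_N^r$ contains a dissociated set of size $n$ whenever
\begin{equation}\label{eq:main}
2^n\le(1-18\sigma)\,(N-10\log^2N)^r .
\end{equation}
Consequently, every prime $p>2^{17}$ satisfies
\[ \TL(C_p)\ge\frac p2-6\log p . \]
\end{thm}

The group $\Z_N^r$ is isomorphic to $\Lambda/N\Lambda$ for every lattice $\Lambda$ of rank $r$. Taking $\Lambda=\Z^r$ and placing $1,2,4,\dots$ on each axis gives the lower bound in~\eqref{eq:ags}. We instead use a lattice in which coordinate $i$ advances in steps of a chosen rational length $t_i$, so that $N/t_i$ can be just above a power of two. The lattice must still have no nonzero point in $(-1,1)^r$, and a move along one axis must disturb the other coordinates very little.

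\begin{lem}\label{lem:lattice}
Let $L\ge1$ be an integer, and let $m_0,\dots,m_r\le2^L$ be odd positive integers with $m_0=m_r=1$. Put $t_i=m_{i-1}/m_i$. Let $\Lambda\subset\R^r$ be the lattice with basis
\[ u_i=t_ie_i-2e_{i+1}\quad(i<r),\qquad u_r=t_re_r . \]
\begin{enumerate}[label=(\alph*)]
\item The last nonzero coordinate of any nonzero $v\in\Lambda$ is an integer.
\item For every $i$ and every $c\in\Z$ there is $v=v(i,c)\in\Lambda$ such that $v_i=ct_i$,
\[ |v_l|\le1+t_l/2\quad\text{for } i<l\le \min\{i+L,r\}, \]
and all other coordinates of $v$ are zero.
\item The first nonzero coordinate of any nonzero vector of the dual lattice $\Lambda^*$ is an integer.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Write $v=\sum_lc_lu_l$ and $\theta_l=c_l/m_l$, with $c_0=\theta_0=0$. Then
\begin{equation}\label{eq:coord}
v_l=m_{l-1}(\theta_l-2\theta_{l-1}),
\end{equation}
and every choice of $\theta_l\in m_l^{-1}\Z$ for $1\le l\le r$ gives a vector of $\Lambda$.

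(a) Suppose that $v_l=0$ for all $l>i$. Then $2^{r-i}\theta_i=\theta_r$, which is an integer because $m_r=1$. As $m_i$ is odd, $\theta_i$ is an integer. Hence $v_i=m_{i-1}\theta_i-2c_{i-1}$ is an integer.

(b) Set $\theta_l=0$ for $l<i$ and $\theta_i=c/m_i$, so that $v_i=ct_i$ and the earlier coordinates vanish. Let $\phi$ be a multiple of $2^{-L}$ nearest to $\theta_i$. For $l>i$, let $\theta_l$ be a multiple of $1/m_l$ nearest to $2^{l-i}\phi$.

The errors $\delta_l=\theta_l-2^{l-i}\phi$ satisfy $|\delta_l|\le1/(2m_l)$ for all $l\ge i$; for $l=i$ this uses $m_i\le2^L$. By~\eqref{eq:coord}, for $l>i$,
\[ |v_l|=m_{l-1}|\delta_l-2\delta_{l-1}|\le t_l/2+1 . \]
If $l\ge i+L$, then $2^{l-i}\phi$ is an integer and $\delta_l=0$. Thus $v_l=0$ for $l>i+L$.

(c) Being rational, $\Lambda$ has a Hermite basis $g_1,\dots,g_r$, in which the last nonzero coordinate of $g_i$ is the $i$-th. By (a) these coordinates are integers. Their product is $\pm\det\Lambda=\pm\prod_it_i=\pm1$, so each is $\pm1$. If $z\in\Lambda^*$ has first nonzero coordinate $z_i$, then $z_i=\pm\langle g_i,z\rangle\in\Z$.
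\end{IEEEproof}

\begin{lem}\label{lem:diss}
In the setting of Lemma~\ref{lem:lattice}, let $N,a\ge2$ and $k_1,\dots,k_r\ge0$ be integers, and put $k_i=0$ for $i\le0$. Suppose that, for $1\le l\le r$,
\begin{equation}\label{eq:cond}
(a^{k_l}-1)t_l+(a-1)\Big(1+\frac{t_l}2\Big)\sum_{i=l-L}^{l-1}k_i<N .
\end{equation}
Then $\Z_N^r$ contains an $a$-dissociated family of size $k_1+\dots+k_r$.
\end{lem}

\begin{IEEEproof}
Take the images in $\Lambda/N\Lambda$ of the vectors $v(i,a^j)$, for $1\le i\le r$ and $0\le j<k_i$. Suppose that $w=\sum_{i,j}\eps_{ij}v(i,a^j)$ lies in $N\Lambda$, where $|\eps_{ij}|<a$. By Lemma~\ref{lem:lattice}(b), $|w_l|$ is at most the left side of~\eqref{eq:cond}. So $w/N$ is a vector of $\Lambda$ in $(-1,1)^r$, and Lemma~\ref{lem:lattice}(a) forces $w=0$.

If some $\eps_{ij}$ were nonzero, then for the least such $i$ we would have $w_i=t_i\sum_j\eps_{ij}a^j$. The highest nonzero term of this sum outweighs all the others together, so $w_i\ne0$, a contradiction.
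\end{IEEEproof}

It remains to choose the parameters, which we do from right to left. A \emph{rounding step} at position $l$ has an integer base $b\ge2$, a target $P>0$ and a threshold $M\ge3$. Given $m_l$, it takes $k_l$ to be the largest integer for which $y=Pm_l/b^{k_l}$ is at least $M$. It then takes $m_{l-1}$ to be the largest odd integer not exceeding~$y$. Since $M\le y<bM$ and $t_lb^{k_l}=Pm_{l-1}/y$, we get
\begin{gather}
M-2<m_{l-1}<bM,\label{eq:m}\\
(1-2/M)P<t_lb^{k_l}\le P.\label{eq:t}
\end{gather}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The case $r=1$ follows from~\eqref{eq:ags}, so let $r\ge2$. Since $N\ge2^{17}$, we have $\sigma<1/20$. Define
\[ P_l=\begin{cases}N(1-8\sigma^2),& l\le r-2,\\ N(1-8\sigma),& l\in\{r-1,r\}.\end{cases} \]
Start from $m_r=1$, and perform rounding steps at $l=r,r-1,\dots,2$ with base $2$ and target $P_l$. Use the threshold $1/\sigma$ at $l=r$ and the threshold $1/\sigma^2$ at the other positions. Finally, put $m_0=1$ and $k_1=\lfloor\log(P_1m_1)\rfloor$. Then $t_l2^{k_l}\le P_l$ for all $l$, including $l=1$. All $k_l$ are nonnegative, because $P_l\ge N/2\ge1/\sigma^2$.

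We check~\eqref{eq:cond} with $a=2$. By~\eqref{eq:m}, every $m_l$ is less than $2/\sigma^2\le N$. So we may take $L=\lceil\log N\rceil\le\frac32\log N$. Also $2^{k_l}\le P_lm_l\le N^2$. The sum in~\eqref{eq:cond} is therefore at most $3\log^2N=3N\sigma^2$.

By~\eqref{eq:m} again, together with $t_1\le1$, we have $t_l\le3$ for $l\le r-2$ and $t_l\le3/\sigma$ for $l\ge r-1$. So the second term of~\eqref{eq:cond} is at most $8N\sigma^2$ in the first case and at most $8N\sigma$ in the second. In both cases it is at most $N-P_l$. The first term is less than $P_l$, so~\eqref{eq:cond} holds.

Since $m_1=t_2\cdots t_r$, Lemma~\ref{lem:diss} gives a dissociated set of size
\[ \sum_{l=1}^rk_l=\Big\lfloor\log\Big(P_1\prod_{l=2}^rt_l2^{k_l}\Big)\Big\rfloor . \]
By~\eqref{eq:t}, the argument of the logarithm is at least
\begin{multline*}
N^r(1-8\sigma)^2(1-2\sigma)\big((1-8\sigma^2)(1-2\sigma^2)\big)^{r-2}\\
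\ge N^r(1-18\sigma)(1-10\sigma^2)^r ,
\end{multline*}
which is the right side of~\eqref{eq:main}. This proves the first statement.

Now let $N=p$, and apply~\eqref{eq:rate} with $a=2$ and $Q=p(1-10\sigma^2)$. We have $\ln(p/Q)\le11\sigma^2$ and $\log Q\ge\log p-1\ge\frac{16}{17}\log p$. Hence
\[ \frac p2-\TL(C_p)\le\frac p2\cdot\frac{17\cdot11\,\sigma^2}{16\log p}<6\log p , \]
as claimed.
\end{IEEEproof}

\begin{remark}
The integers $m_l$ carry the unused fraction of a bit from one coordinate to the next. The rank-two construction in~\cite[Proposition 4.1]{MOS} moves a factor of $3$ between two coordinates in a similar spirit. Passing such a remainder along a chain is also familiar from nonlinear base conversion~\cite{DPT}. Lemma~\ref{lem:lattice} is what lets us do this with linear maps.
\end{remark}

\section{Comparison to packing bounds and lattice constructions}

The translates of the box $\{0,\dots,a-1\}^n$ by the words of an independent set of $E_{p/a}^n$ are disjoint. This gives the packing bound $\alpha(E_{p/a}^n)\le(p/a)^n$. We first show that, for linear codes on cycles, it is usually attained after rounding down to a power of $p$, up to lengths of order $p/\log p$.

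\begin{cor}\label{cor:exact}
\begin{enumerate}[label=(\alph*)]
\item If $N$ is sufficiently large and $r\le N/(30\log^2N)$, then $d(N,r)\ge\lfloor r\log N\rfloor-1$.
\item Let $X\to\infty$ and let $r=o(X/\log^2X)$ be a positive integer. Then $d(N,r)=\lfloor r\log N\rfloor$ for all but $o(X)$ integers $N\in[X,2X]$.
\item Let $p$ be a sufficiently large prime. If $n\le p/(40\log p)$ is not of the form $\lfloor r\log p\rfloor$ with $r\in\Z$, then
\[ \aL(C_p^n)=p^{\,n-\lceil n/\log p\rceil}. \]
\end{enumerate}
\end{cor}

\begin{IEEEproof}
(a) For large $N$ we have $1-18\sigma\ge3/4$ and $(1-10\sigma^2)^r\ge1-10r\sigma^2\ge2/3$. So the right side of~\eqref{eq:main} is at least $N^r/2$.

(b) For $N\in[X,2X]$, the right side of~\eqref{eq:main} is at least $2^{-\Delta}N^r$, for some $\Delta=o(1)$ that does not depend on $N$. Equality thus holds unless the fractional part of $r\log N$ is less than $\Delta$. On $[X,2X]$ the function $r\log N$ increases by $r$ and has derivative at least $r/(2X)$. The exceptions therefore lie in at most $r+1$ intervals of length $2X\Delta/r$. There are at most $4X\Delta+r+1=o(X)$ of them.

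(c) Put $r=\lceil n/\log p\rceil$. By the packing bound, an independent subspace has codimension at least $r$. On the other hand, $n\le\lfloor r\log p\rfloor-1\le d(p,r)$ by (a), so codimension $r$ is attained.
\end{IEEEproof}

\subsection{Circular graphs}

We now allow any $a$. For $a<\sqrt p$ the vectors of Lemma~\ref{lem:lattice} again form a parity-check matrix. For $a>\sqrt p$ we use them as a generator matrix instead.

\begin{thm}\label{thm:circ}
There is an absolute constant $C$ such that, for every prime $p$ and every $2\le a\le p/2$, with $x=p/a$,
\[ 0\le x-\TL(E_{p/a})\le C\big(1+\min\{a,x/a\}\big)\log x . \]
In particular, the difference is always $O(\sqrt x\log x)$. It is $O(\log x)$ if $a$ is bounded or $a>\sqrt p$.
\end{thm}

Write $\|y\|$ for the distance from $y\in\R$ to the nearest integer. We need a standard observation.

\begin{lem}\label{lem:exp}
Let $b\ge2$ and $k\ge1$ be integers. If $|y|\le1/2$ and $\|b^jy\|<1/(b+1)$ for $0\le j<k$, then $|y|<b^{-k}$.
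\end{lem}

\begin{IEEEproof}
We have $|y|<1/(b+1)$. If $|b^jy|<1/(b+1)$, then $b^{j+1}y$ is at distance more than $1/(b+1)$ from every nonzero integer. Induction gives $|b^{k-1}y|<1/(b+1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:circ}]
The first inequality is the packing bound. For the second, we may assume that $x$ is large, by increasing $C$. We fix $p$ and $a$, and let $r\to\infty$.

In both cases below we choose a base $b$, a target $P\ge b^2$ and an odd integer threshold $M$. We put $m_0=m_r=1$ and $m_{r-1}=M$, and perform rounding steps at $l=r-1,\dots,2$. Because $M$ is odd, we have $M\le m_l<bM$ for $1\le l<r$. Consequently,
\begin{equation}\label{eq:k}
k_l\ge\lfloor\log_bP\rfloor\ge2,\qquad b^{k_l}<bP
\end{equation}
for $1<l<r$. Also $t_2\cdots t_{r-1}=m_1/M\in[1,b)$, so~\eqref{eq:t} gives
\begin{equation}\label{eq:len}
\frac{\big((1-2/M)P\big)^{r-2}}{b}\le\prod_{l=2}^{r-1}b^{k_l}\le P^{r-2}.
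\end{equation}

\emph{Case 1: $a<\sqrt p$.} Put
\[ T=\min\{a,x/a\},\qquad \kappa=\log_ap, \]
and $W=9aT\kappa\log p$. Here $1\le T\le\sqrt x$ and $\kappa\le\log p\le2\log x$. Thus $W/p=O(x^{-1/2}\log^2x)$, and we may assume that $W+2\le p/2$.

Suppose first that $a^2>p-W$. Then $T<2$ and $\kappa<3$, so $x-a<W/a=O(\log x)$. The elements $1,a$ are $a$-dissociated in $\F_p$. Hence $\TL(E_{p/a})\ge\sqrt p>a$, which suffices.

Otherwise, take $b=a$, $P=p-W$ and $M=p$. We may use $L=\lceil2\log p\rceil\le3\log p$. By~\eqref{eq:t} and~\eqref{eq:k}, for $1<l<r$ we have $k_l\le2\kappa$ and
\[ t_l\le P/a^{\lfloor\log_aP\rfloor}\le\min\{a,p/a^2\}=T . \]
Now set $k_1=0$, and set or reset $k_l=0$ for all $l\ge r-L$. The left side of~\eqref{eq:cond} then vanishes for $l=1$ and $l=r$. For the other $l$ it is less than
\[ P+a\cdot\tfrac32T\cdot2\kappa\cdot3\log p=p . \]
So Lemma~\ref{lem:diss} applies with $N=p$. Put $Q=p-W-2$, which is at most $(1-2/M)P$. By~\eqref{eq:len}, the resulting family has size at least $r\log_aQ$ minus a quantity independent of $r$. Since $Q\ge p/2$, we have $\ln(p/Q)\le2(W+2)/p$ and $\log_aQ\ge\kappa/2$. By~\eqref{eq:rate},
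\[ x-\TL(E_{p/a})\le\frac{4(W+2)}{a\kappa}=O(T\log x). \]

\emph{Case 2: $a>\sqrt p$.} Now $x<\sqrt p$. Let $M$ be the least odd integer that is at least $x$, and put
\begin{gather*}
L=\lceil2\log x\rceil,\qquad b=\lfloor x\rfloor-8L-1,\\
P=p/(1-2/M).
\end{gather*}
For large $x$ we have $b\ge x/2$. Also $b^2<p<P$ and $m_l<bM<x^2\le2^L$. For $l=1$ and $l=r$, let $k_l\ge2$ be the least integer with $t_lb^{k_l}\ge p$; these two numbers are bounded independently of $r$. By~\eqref{eq:t} and~\eqref{eq:k}, we then have $k_l\ge2$ and $t_lb^{k_l}\ge p$ for every $l$.

Consider the linear map from $\Lambda^*/p\Lambda^*\cong\F_p^r$ to $\F_p^n$, where $n=\sum_ik_i$, given by
\[ z\mapsto\big(\langle v(i,b^j),z\rangle\bmod p\big)_{1\le i\le r,\ 0\le j<k_i}. \]
Suppose that every entry of the image of $z$ lies in $\{0,\pm1,\dots,\pm(a-1)\}$. We show that $z\in p\Lambda^*$. Put $w=z/p$. Then $\|\langle v(i,b^j),w\rangle\|<1/x$ for all $i,j$, and this persists when we add a vector of $\Lambda^*$ to~$w$.

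We claim that such additions can achieve
\begin{equation}\label{eq:small}
|t_lw_l|<b^{-k_l}
\end{equation}
for all $l$. We use downward induction, so assume~\eqref{eq:small} for all $l>i$. For these $l$ we have $|t_lw_l|<b^{-2}$ and $|w_l|<1/p<b^{-2}$. The $i$-th vector of the basis dual to $u_1,\dots,u_r$ has $i$-th coordinate $1/t_i$, and its later coordinates are zero. After adding a multiple of it, we may assume that $y=t_iw_i$ satisfies $|y|\le1/2$.

By Lemma~\ref{lem:lattice}(b), the number $\langle v(i,b^j),w\rangle$ differs from $b^jy$ by at most $2L/b^2$. Moreover,
\[ \frac1{b+1}-\frac1x\ge\frac{8L}{x^2}\ge\frac{2L}{b^2}. \]
Hence $\|b^jy\|<1/(b+1)$ for $0\le j<k_i$. Lemma~\ref{lem:exp} gives~\eqref{eq:small} for $l=i$, which proves the claim.

Now $pw$ is a vector of $\Lambda^*$ in $(-1,1)^r$, so it is zero by Lemma~\ref{lem:lattice}(c). Thus $z\in p\Lambda^*$. The map is therefore injective, and its image is independent in $E_{p/a}^n$. By~\eqref{eq:len}, $n$ is at most $r\log_bP$ plus a quantity independent of $r$. We conclude that
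\begin{align*}
\TL(E_{p/a})&\ge p^{1/\log_bP}=b\,(p/P)^{1/\log_bP}\\
&\ge b(1-2/M)\ge b-2,
\end{align*}
which is $x-O(\log x)$.
\end{IEEEproof}

\subsection{Linear codes over large fields match lattice constructions}

For real $x\ge2$, call a finite subgroup $H\subset(\R/\Z)^d$ \emph{$x$-separated} if every nonzero element has a coordinate $y$ with $\|y\|\ge1/x$. Let $\TG(x)$ be the supremum of $|H|^{1/d}$ over all $d$ and all such $H$. Buys, Polak and Zuiddam~\cite[Theorem 1.6]{BPZ} proved that
\begin{equation}\label{eq:bpz}
\lim_{x\to\infty}\big(x-\TG(x)\big)=0 .
\end{equation}
Write $G_{p,x}=E_{p/\lceil p/x\rceil}$. Distinct $s,s'\in\F_p$ are adjacent in this graph exactly when $\|(s-s')/p\|<1/x$. Dividing an independent subspace by $p$ gives an $x$-separated subgroup, so $\TL(G_{p,x})\le\TG(x)$. We prove a near converse, using a matrix version of the geometric-progression codes of~\cite{PS}.

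\begin{thm}\label{thm:grp}
For real $x>x'\ge3$, with $p$ running over the primes,
\[ \liminf_{p\to\infty}\TL(G_{p,x})\ge\TG(x') . \]
Codes of dimension one suffice for this bound. Consequently,
\[ \lim_{x\to\infty}\Big(x-\liminf_{p\to\infty}\TL(G_{p,x})\Big)=0 . \]
\end{thm}

\begin{IEEEproof}
Let $H\subset(\R/\Z)^d$ be $x'$-separated, of order $h\ge2$. The dual of its preimage in $\R^d$ is a sublattice of $\Z^d$. Taking a Hermite basis of this dual, we can write the preimage as $B^{-1}\Z^d$, where $B$ is a triangular integer matrix with $|\det B|=h$. Write $|\cdot|_\infty$ for the maximum norm and its operator norm. Every nonzero vector of $B^{-1}\Z^d$ has norm at least $1/x'$. The eigenvalues of $B^{-1}$ have modulus at most $1$, so $|B^{-j}|_\infty$ grows at most polynomially in $j$.

For a large prime $p$, let $J$ be the largest integer with $D=h^J<p$. We can choose a positive integer $\ell=O(\log J)$, with the constant depending on $H,x,x'$, such that $\eps=2^{-\ell}$ satisfies $\eps\le1/(2h)$ and
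\[ \eps\,|B^{-j}|_\infty\le\frac1{x'}-\frac1x\qquad(0\le j\le J). \]
Define an injective linear map $\psi\colon\F_p^d\to\F_p^{d(J+\ell)}$ by
\[ \psi(z)=(z,Bz,\dots,B^Jz,2B^Jz,\dots,2^{\ell-1}B^Jz). \]
Call $z$ \emph{bad} if every entry $s$ of $\psi(z)$ has $\|s/p\|<1/x$. We count the bad vectors.

Let $z$ be bad, and let $w_j\in(-1/x,1/x)^d$ represent $B^jz/p$ modulo $\Z^d$. As $x>3$, Lemma~\ref{lem:exp} with $b=2$ gives $|w_J|_\infty<\eps$. We claim that $w_j=B^{j-J}w_J$ for $0\le j\le J$. If this holds for $j+1$, then
\[ w_j-B^{j-J}w_J=B^{-1}(Bw_j-w_{j+1}) \]
lies in $B^{-1}\Z^d$ and has norm less than $1/x'$. So it is zero, and the claim follows by downward induction.

Thus $pw_J=B^J(pw_0)$ is a point of the lattice $B^J\Z^d$, and it determines $z$. It lies in the open cube $(-\eps p,\eps p)^d$, whose side is at most $p/h\le D$. The lattice $B^J\Z^d$ has index $D$ in $\Z^d$, so it is a union of $D^{d-1}$ cosets of $D\Z^d$. Each coset meets the cube at most once. Hence there are at most $D^{d-1}\le p^{d-1}$ bad vectors, and one of them is zero.

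There are at least $p^{d-1}$ lines through the origin in $\F_p^d$, so one of them has no nonzero bad vector. Its image under $\psi$ is an independent subspace of size $p$ and length $d(J+\ell)=(1+o(1))\,d\log_hp$. Therefore $\liminf_p\TL(G_{p,x})\ge h^{1/d}$, and the first statement follows by taking the supremum over $H$.

For the last statement, take $x'=x-1/x$, and combine~\eqref{eq:bpz} with the packing bound $\TL(G_{p,x})\le x$.
\end{IEEEproof}

\begin{thebibliography}{13}

\bibitem{Shannon}
C.~E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, pp. 8--19, 1956.

\bibitem{Lovasz}
L.~Lov\'asz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~1, pp. 1--7, 1979.

\bibitem{Bohman}
T.~Bohman, ``A limit theorem for the Shannon capacities of odd cycles I, II,'' \emph{Proc. Amer. Math. Soc.}, vol.~131, pp. 3559--3569, 2003, and vol.~133, pp. 537--543, 2005.

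\bibitem{PS}
S.~C. Polak and A.~Schrijver, ``New lower bound on the Shannon capacity of $C_7$ from circular graphs,'' \emph{Inf. Process. Lett.}, vol.~143, pp. 37--40, 2019.

\bibitem{Itty}
N.~Itty, C.~D. Rosin, C.~Carstensen, and D.~Reichman, ``Improved lower bounds for the Shannon capacity of odd cycles,'' arXiv:2607.21517, 2026.

\bibitem{BPZ2}
P.~Buys, S.~Polak, and J.~Zuiddam, ``Lean-verified lower bounds for the Shannon capacity of odd cycles,'' arXiv:2607.29681, 2026.

\bibitem{GR}
V.~Guruswami and A.~Riazanov, ``Linear Shannon capacity of Cayley graphs,'' in \emph{Proc. IEEE ISIT}, 2021, pp. 988--992; arXiv:2009.05685.

\bibitem{Sperner}
A.~R. Calderbank, P.~Frankl, R.~L. Graham, W.-C.~W. Li, and L.~A. Shepp, ``The Sperner capacity of linear and nonlinear codes for the cyclic triangle,'' \emph{J. Algebraic Combin.}, vol.~2, pp. 31--48, 1993.

\bibitem{AGS}
S.~D. Adhikari, D.~J. Grynkiewicz, and Z.-W. Sun, ``On weighted zero-sum sequences,'' arXiv:1003.2186, 2010.

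\bibitem{baumert}
L.~D. Baumert, R.~J. McEliece, E.~Rodemich, H.~Rumsey, R.~Stanley, and H.~Taylor, ``A combinatorial packing problem,'' in \emph{Computers in Algebra and Number Theory}, 1971, pp. 97--108.

\bibitem{MOS}
L.~E. Marchan, O.~Ordaz, and W.~A. Schmid, ``Remarks on the plus-minus weighted Davenport constant,'' arXiv:1308.3316, 2013.

\bibitem{BPZ}
P.~Buys, S.~Polak, and J.~Zuiddam, ``A group-theoretic approach to Shannon capacity of graphs and a limit theorem from lattice packings,'' arXiv:2506.14654, 2025.

\bibitem{DPT}
Y.~Dodis, M.~P\u{a}tra\c{s}cu, and M.~Thorup, ``Changing base without losing space,'' in \emph{Proc. ACM STOC}, 2010.

\end{thebibliography}

\end{document}
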